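\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CT}{\mathcal C_T}
\newcommand{\KT}{\mathcal K_T}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The exact worst-case number of switches in multilevel control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-dimensional linear systems satisfying the Kalman rank condition, in which each input takes values in a prescribed finite set and may jump only between neighbouring values. For every time horizon, we determine the initial data that such staircase controls steer to zero, and the exact number of switches that this requires in the worst case. For one input with $L$ levels in dimension $N$, this number is $\max\{N,(L-1)Z_T\}$, where $Z_T$ is the largest number of sign changes of the observed adjoint state. For several inputs we obtain an exact formula with no normality assumption. We also give a convex dual functional which, for all data in the interior of the solvable set, produces a staircase control exceeding the worst-case number by at most $L-1$ switches for each $L$-level input. These results sharpen the existence theorem of Biccari and Zuazua.
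\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is concerned with steering a linear system to rest by \emph{staircase controls}: step functions which take values in a given finite set of levels and only jump from a level to a neighbouring one. Such signals are produced by multilevel power converters, where every switch has a cost. One therefore wants to know which states can be controlled, and how many switches this takes.

Biccari and Zuazua \cite{BZ} proposed to construct staircase controls by minimizing a functional of the adjoint state with a piecewise linear penalization. Their main theorem asserts the existence of such a control, with prescribed levels, for conservative or dissipative dynamics and large time horizons. For general dynamics and horizons they rescale the levels by a factor depending on the datum. They give no bound on the number of switches, and they leave two problems open: to find the minimal number of switches, and to characterize the set of data for which the problem is solvable. The application to selective harmonic modulation is developed in \cite{BEO,BZ2}.

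The closest quantitative result we know is due to Ikeda, Nagahara and Ono \cite[Theorem 5]{INO}. They consider a controllable system of dimension $N$ with one input, an invertible matrix $A$, and $L$ levels symmetric about zero. They obtain discrete-valued controls with fewer than
\begin{align}\label{eq:INO}
	N(L-1)\Big(1+\frac{\omega T}{\pi}\Big)
\end{align}
switches, where $\omega$ is the largest imaginary part of an eigenvalue of $A$. If zero is not a level, a neighbourhood of the origin is excluded. More is known for two levels. Bang-bang theorems with finitely or boundedly many switches go back to Halkin \cite{Halkin} and Sussmann \cite{Sussmann}. When the observations of the adjoint state form a Chebyshev system, the Markov--Krein theory shows that $N$ switches are enough (see \cite{KN,CM}). Switches of time-optimal controls are counted in \cite{QWY} and, more recently, in \cite{DOM1,DOM2}. These works do not determine how many switches staircase controls need.

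We compute this number exactly, in the worst case over the initial datum, for every system satisfying the Kalman condition, every horizon and every choice of levels. For one input it is
\begin{align}\label{eq:introFormula}
	\max\{N,(L-1)Z_T\},
\end{align}
where $Z_T$ is the largest number of sign changes in $(0,T)$ of an observation $B^\top p$ of the adjoint state. If $A$ has real spectrum, \eqref{eq:introFormula} equals $\max\{N,(L-1)(N-1)\}$. For conservative dynamics it equals $(L-1)\omega T/\pi+O(1)$ as $T\to+\infty$, so that the growth rate in \eqref{eq:INO} is divided by $N$. For several inputs the formula also involves the dimensions of the faces of the reachable set. Moreover, we describe the solvable set completely, including its boundary points. This answers the second question of \cite{BZ}, and the first one in its worst-case form.

The upper bound rests on a topological argument. On the boundary of the reachable set, the controls, or some of their components, are bang-bang and are dictated by the adjoint state. We show that this boundary family can be filled in continuously without exceeding the announced number of switches, and we then use the Brouwer degree. Since this argument is not constructive, we complement it with a weighted version of the functional of \cite{BZ}. It applies to all data in the interior of the solvable set, and it misses the optimal bound by at most an additive constant which depends only on the numbers of levels.

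Section \ref{sec:problem} sets up the problem and states the two main theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:structural} derives the minimal control time and explicit values of the number of switches. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusions} lists some remaining questions. Three auxiliary lemmas are proved in the Appendix.

\section{Problem formulation and main results}\label{sec:problem}

Let $T>0$, $A\in\RR^{N\times N}$ and $B=(B_1|\ldots|B_m)\in\RR^{N\times m}$. We study the system
\begin{align}\label{eq:system}
	\begin{cases}
		\displaystyle x'(t)=Ax(t)+\sum_{j=1}^m B_ju_j(t), & t\in(0,T),
		\\
		x(0)=x_0,
	\end{cases}
\end{align}
always under the Kalman rank condition
\begin{align}\label{eq:Kalman}
	\operatorname{rank}\big(B|AB|\ldots|A^{N-1}B\big)=N.
\end{align}
The individual pairs $(A,B_j)$ need not be controllable. We say that $u$ \emph{steers $x_0$ to zero} if $x(T)=0$. Each input has its own set of levels
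\begin{align*}
	\mathcal R_j=\{\rho_{j,1}<\rho_{j,2}<\ldots<\rho_{j,L_j}\}\subset\RR,\qquad L_j\geq 2.
\end{align*}
When $m=1$ we drop the index $j$. Functions which agree almost everywhere are identified, and a step function has finitely many jumps.

\begin{definition}
A \emph{staircase control} is a function $u=(u_1,\ldots,u_m)$ on $(0,T)$ such that each $u_j$ is a step function with values in $\mathcal R_j$, all of whose jumps are between consecutive elements of $\mathcal R_j$. Its \emph{number of switches} is the sum over $j$ of the numbers of jumps of $u_j$ in $(0,T)$.

The \emph{solvable set} $\Sigma_T$ consists of the data $x_0$ steered to zero by some staircase control. For $x_0\in\Sigma_T$, the least number of switches of such a control is denoted by $\kappa_T(x_0)$.
\end{definition}

A \emph{relaxed control} is a measurable $u$ with $\rho_{j,1}\leq u_j\leq\rho_{j,L_j}$ for all $j$. Its component $u_j$ is \emph{bang-bang} if it takes values in $\{\rho_{j,1},\rho_{j,L_j}\}$. We write $\CT$ for the set of data steered to zero by relaxed controls.

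For $q\in\RR^N$, let $p$ solve the adjoint system
\begin{align}\label{eq:adjoint}
	-p'(t)=A^\top p(t),\quad t\in(0,T),\qquad p(T)=q,
\end{align}
and put $f_j^q(t):=B_j^\top p(t)$. The set $\CT$ is convex and compact with non-empty interior. By the separation theorem, $x_0\in\CT$ if and only if
\begin{align}\label{eq:support}
	\sum_{j=1}^m\int_0^T\max\big\{\rho_{j,1}f_j^q,\;\rho_{j,L_j}f_j^q\big\}\,dt+\langle x_0,p(0)\rangle\geq 0\quad\text{for all }q\in\RR^N,
\end{align}
and $x_0\in\inter\CT$ if and only if the inequality is strict for all $q\neq0$.

Let $S(f)$ be the number of sign changes of $f$ in $(0,T)$, with $S(0)=0$. For $q\in\RR^N$ and $J\subset\{1,\ldots,m\}$ define
\begin{align*}
	I(q):=\{j: f_j^q\equiv0\},\qquad E_J:=\spn\{A^kB_j: j\in J,\ k\geq0\},\qquad d_J:=\dim E_J.
\end{align*}
The number which governs the problem is
\begin{align}\label{eq:KT}
	\KT:=\max_{q\in\RR^N}\Big(d_{I(q)}+\sum_{j=1}^m(L_j-1)\,S(f_j^q)\Big).
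\end{align}
It is finite by Lemma \ref{lem:zeros}. It depends on the numbers of levels, but not on their values.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:Kalman}, and let $T>0$ and $\mathcal R_1,\ldots,\mathcal R_m$ be arbitrary.
\begin{itemize}
	\item[1.] We have $\inter\CT\subset\Sigma_T\subset\CT$. A datum belongs to $\Sigma_T$ if and only if it is steered to zero by a relaxed control in which no component $u_j$ with $L_j\geq3$ is a non-constant bang-bang function.
	\item[2.] Every $x_0\in\Sigma_T$ satisfies $\kappa_T(x_0)\leq\KT$.
	\item[3.] There is a non-empty open set of data $x_0\in\inter\CT$ for which $\kappa_T(x_0)=\KT$.
\end{itemize}
In particular, if $m=1$ and $Z_T:=\max_q S(f^q)$, then
\begin{align}\label{eq:scalar}
	\max_{x_0\in\Sigma_T}\kappa_T(x_0)=\max\{N,(L-1)Z_T\}.
\end{align}
In this case $\Sigma_T=\CT$ if $L=2$. If $L\geq3$, then $\Sigma_T$ is the union of $\inter\CT$ and the two data steered to zero by the constant controls $\rho_1$ and $\rho_L$.
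\end{theorem}

Our second result builds staircase controls by convex minimization. Choose thresholds $\theta_{j,1}<\ldots<\theta_{j,L_j-1}$, and let
\begin{align*}
	\mathcal L_j(r):=\rho_{j,1}r+\sum_{k=1}^{L_j-1}(\rho_{j,k+1}-\rho_{j,k})(r-\theta_{j,k})_+ .
\end{align*}
This function is convex and piecewise linear, and its slopes are the levels. For $\mu\in\RR$ set $\phi(t):=e^{\mu(T-t)}$ and
\begin{align}\label{eq:functional}
	\mathcal J_\mu(q):=\sum_{j=1}^m\int_0^T\phi(t)\,\mathcal L_j\bigg(\frac{B_j^\top p(t)}{\phi(t)}\bigg)\,dt+\langle x_0,p(0)\rangle .
\end{align}

\begin{theorem}\label{thm:dual}
Assume \eqref{eq:Kalman} and let $T>0$. Suppose that $\mu$ is not an eigenvalue of $A$ and that no threshold $\theta_{j,k}$ is zero. Then $\mathcal J_\mu$ is convex and of class $C^1$, and it is coercive if and only if $x_0\in\inter\CT$. In that case, for any minimizer $q^\ast$, the formula
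\begin{align}\label{eq:dualControl}
	u_j^\ast(t)=\mathcal L_j'\big(f_j^{q^\ast}(t)/\phi(t)\big),\qquad j=1,\ldots,m,
\end{align}
defines a staircase control which steers $x_0$ to zero and does not depend on the choice of $q^\ast$. Its number of switches is at most
\begin{align}\label{eq:dualBound}
	\max_{q\in\RR^N}\sum_{j=1}^m(L_j-1)\big(S(f_j^q)+1\big)\leq\KT+\sum_{j=1}^m(L_j-1).
\end{align}
\end{theorem}

\begin{remark}
For $\mu=0$, \eqref{eq:functional} has the form introduced in \cite{BZ}. The two hypotheses of Theorem \ref{thm:dual} prevent $f_j^q/\phi$ from resting at a corner of $\mathcal L_j$, and some such precaution is needed. In the arXiv version of \cite{BZ}, the penalization $\mathcal L$ has a corner at its minimum $\mathcal L(0)=0$, and the large-time estimate used there for coercivity makes the functional positive at every $q\neq0$. The minimizer is then $q=0$, and the inclusion $u\in\partial\mathcal L(0)$ does not select a multilevel control. We use no result of \cite{BZ} in our proofs.

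Related non-degeneracy conditions appear in \cite[Theorem 2]{INO} and \cite[Theorem 4.4]{BEO}. A non-resonant weight in time serves a similar purpose in \cite{CES}, in the problem of switching between actuators.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

We first describe the faces of the reachable set. Put $g_j(t):=e^{(T-t)A}B_j$. Then $f_j^q=\langle g_j,q\rangle$, and $E_J$ is the span of the vectors $g_j(t)$ with $j\in J$ and $t\in[0,T]$. Let
\begin{align*}
	\Psi_j(u_j):=\int_0^Tg_j(t)u_j(t)\,dt,\qquad\Psi_J(u):=\sum_{j\in J}\Psi_j(u_j),\qquad K_J:=\{\Psi_J(u):u\text{ relaxed}\}.
\end{align*}
Each $K_J$ is convex and compact, and $K_\emptyset=\{0\}$. For $J=\{1,\ldots,m\}$ we simply write $\Psi$ and $K$. A control $u$ steers $x_0$ to zero if and only if $\Psi(u)=-e^{TA}x_0$. Hence $K=-e^{TA}\CT$, and we may work in $K$.

Write $J_q:=J\cap I(q)$. If $j\notin I(q)$, then $f_j^q$ has finitely many zeros in $[0,T]$, and we set
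\begin{align*}
	b_j^q:=\chi_{\{f_j^q>0\}},\qquad\beta_j^q:=\rho_{j,1}+(\rho_{j,L_j}-\rho_{j,1})\,b_j^q,\qquad y_j^q:=\Psi_j(\beta_j^q).
\end{align*}
The step functions $b_j^q$ and $\beta_j^q$ have $S(f_j^q)$ jumps. Every relaxed control satisfies
\begin{align}\label{eq:deficit}
	\max_{y\in K_J}\langle y,q\rangle-\langle\Psi_J(u),q\rangle=\sum_{j\in J\setminus J_q}\int_0^T|u_j-\beta_j^q|\,|f_j^q|\,dt.
\end{align}
Let $F_J(q)$ be the face of $K_J$ on which $\langle\cdot,q\rangle$ is maximal. By \eqref{eq:deficit},
\begin{align}\label{eq:forced}
	\Psi_J(u)\in F_J(q)\quad\Longleftrightarrow\quad u_j=\beta_j^q\ \text{ for all }j\in J\setminus J_q,
\end{align}
and therefore
\begin{align*}
	F_J(q)=\sum_{j\in J\setminus J_q}y_j^q+K_{J_q}.
\end{align*}
The function $\langle\cdot,q\rangle$ is constant on $K_J$ exactly when $J_q=J$, that is, when $q\perp E_J$. Thus the affine hull of $K_J$ is a translate of $E_J$, and $\dim K_J=d_J$. The relative boundary $\partial K_J$ is the union of the faces $F_J(q)$ with $J_q\neq J$.

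The analogue of \eqref{eq:KT} for the inputs in $J$ is
\begin{align*}
	M_J:=\max_{q\in\RR^N}\big(d_{J_q}+c_J(q)\big),\qquad\text{where}\quad c_J(q):=\sum_{j\in J}(L_j-1)S(f_j^q).
\end{align*}

\begin{lemma}\label{lem:budget}
For all $J$ and $q$ we have $d_J\leq M_J$ and $c_J(q)+M_{J_q}\leq M_J$.
\end{lemma}

\begin{proof}
The first inequality follows by taking $q=0$ in the definition of $M_J$. For the second, let $r$ attain the maximum defining $M_{J_q}$, and let $\varepsilon>0$ be small. If $j\in J\setminus J_q$, then $f_j^{q+\varepsilon r}$ is not identically zero and has at least $S(f_j^q)$ sign changes. If $j\in J_q$, then $f_j^{q+\varepsilon r}=\varepsilon f_j^r$. Hence $J_{q+\varepsilon r}=(J_q)_r$ and $c_J(q+\varepsilon r)\geq c_J(q)+c_{J_q}(r)$, which gives the claim.
\end{proof}

We shall represent an input with $L_j$ levels by a sum of $L_j-1$ two-level signals, as is done in a cascaded converter. Let $Y_J(M)$ be the set of families
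\begin{align*}
	v=(v_{j,k}),\qquad j\in J,\quad 1\leq k\leq L_j-1,
\end{align*}
of $\{0,1\}$-valued step functions on $(0,T)$ having at most $M$ jumps in total. We give it the $L^1$ distance. For $j\notin I(q)$, let $\bb_j^q:=(b_j^q,\ldots,b_j^q)$ consist of $L_j-1$ copies of $b_j^q$.

The next proposition assigns such a family to each point of $K_J$, in a way which is compatible with all the faces.

\begin{proposition}\label{prop:selection}
There are continuous maps $s_J:K_J\to Y_J(M_J)$, $J\subset\{1,\ldots,m\}$, such that
\begin{align}\label{eq:compatible}
	s_J\Big(\sum_{j\in J\setminus J_q}y_j^q+z\Big)=\Big((\bb_j^q)_{j\in J\setminus J_q},\;s_{J_q}(z)\Big)\qquad\text{for all }q\in\RR^N\text{ and }z\in K_{J_q}.
\end{align}
\end{proposition}

\begin{proof}
We use induction on the cardinality of $J$. Condition \eqref{eq:compatible} is trivial when $J_q=J$. If $d_J=0$, and in particular if $J=\emptyset$, this is the case for every $q$, and we let $s_J$ be the zero family.

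Suppose now that $d_J\geq1$ and that the maps have been constructed for all proper subsets of $J$. If $J_q\neq J$, the right-hand side of \eqref{eq:compatible} defines a map $\sigma_q$ on $F_J(q)$. Its values have at most $c_J(q)+M_{J_q}$ jumps, so they belong to $Y_J(M_J)$ by Lemma \ref{lem:budget}.

\subsubsection*{\textbf{Step 1: the maps $\sigma_q$ agree on overlaps}}
Let $y=\Psi_J(u)\in F_J(q)\cap F_J(r)$, with $u$ relaxed and $J_q,J_r\neq J$. By \eqref{eq:forced}, $u_j=\beta_j^q$ for $j\in J\setminus J_q$ and $u_j=\beta_j^r$ for $j\in J\setminus J_r$. The point $z$ used to define $\sigma_q(y)$ is thus
\begin{align*}
	z=\Psi_{J_q}(u)=\sum_{j\in J_q\setminus J_r}y_j^r+z',\qquad z':=\Psi_{J_q\cap J_r}(u).
\end{align*}
Applying \eqref{eq:compatible} to the set $J_q$ and the vector $r$, we find
\begin{align*}
	\sigma_q(y)=\Big((\bb_j^q)_{j\in J\setminus J_q},\;(\bb_j^r)_{j\in J_q\setminus J_r},\;s_{J_q\cap J_r}(z')\Big).
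\end{align*}
This expression is symmetric in $q$ and $r$, because $b_j^q=b_j^r$ for $j\in J\setminus(J_q\cup J_r)$. Hence the $\sigma_q$ define a single map $\sigma:\partial K_J\to Y_J(M_J)$.

\subsubsection*{\textbf{Step 2: continuity of $\sigma$}}
Let $y_n\to y$ in $\partial K_J$. It suffices to show that $\sigma(y_n)\to\sigma(y)$ along a subsequence. Choose unit vectors $q_n\in E_J$ with $y_n\in F_J(q_n)$, and pass to a subsequence such that $q_n\to q$. Since $q$ is a unit vector of $E_J$, we have $J_q\neq J$.

For large $n$ we have $J_{q_n}\subset J_q$. For $j\in J\setminus J_q$, the functions $b_j^{q_n}$ converge to $b_j^q$ outside the finite zero set of $f_j^q$, and hence in $L^1$. The points
\begin{align*}
	z_n:=y_n-\sum_{j\in J\setminus J_q}y_j^{q_n}\in F_{J_q}(q_n)
\end{align*}
therefore converge to $z:=y-\sum_{j\in J\setminus J_q}y_j^q$, and $z\in K_{J_q}$. We now use \eqref{eq:compatible} for the set $J_q$ and the vector $q_n$, and then the continuity of $s_{J_q}$, to obtain
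\begin{align*}
	\sigma(y_n)=\Big((\bb_j^{q_n})_{j\in J\setminus J_q},\;s_{J_q}(z_n)\Big)\longrightarrow\Big((\bb_j^q)_{j\in J\setminus J_q},\;s_{J_q}(z)\Big)=\sigma(y).
\end{align*}

\subsubsection*{\textbf{Step 3: extension}}
The set $K_J$ is homeomorphic to a closed ball of dimension $d_J$, with $\partial K_J$ corresponding to its boundary sphere. Since $d_J\leq M_J$, Lemma \ref{lem:extension} extends $\sigma$ to a continuous map $s_J:K_J\to Y_J(M_J)$. This map satisfies \eqref{eq:compatible} by construction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The proof has four steps.

\subsubsection*{\textbf{Step 1: interior points}}
We claim that every $\bar y\in K_J\setminus\partial K_J$ equals $\Psi_J(u)$ for a staircase control $(u_j)_{j\in J}$ with at most $M_J$ switches. If $d_J=0$, any constant staircase control will do, so let $d_J\geq1$.

For $y\in K_J$ and $v=s_J(y)$, define
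\begin{align*}
	\ell_j:=1+\sum_{k=1}^{L_j-1}v_{j,k},\qquad U_j(y)(t):=\rho_{j,\ell_j(t)},\qquad G(y):=\Psi_J(U(y)).
\end{align*}
The step functions $\ell_j$ take values in $\{1,\ldots,L_j\}$ and depend continuously on $y$ in $L^1$. Their total variations satisfy $\sum_{j\in J}\Var\ell_j\leq M_J$. If $y\in F_J(q)$ with $J_q\neq J$, then \eqref{eq:compatible} gives $U_j(y)=\beta_j^q$ for $j\in J\setminus J_q$, so $G(y)\in F_J(q)$ by \eqref{eq:forced}. Since faces are convex,
\begin{align}\label{eq:segment}
	[y,G(y)]\subset\partial K_J\qquad\text{for all }y\in\partial K_J.
\end{align}

The control $U(y)$ may skip levels. To correct this, we replace each $\ell_j$ by the function $Q_\lambda\ell_j$ of Lemma \ref{lem:smoothing}. This gives a staircase control $U^\lambda(y)$ with at most $M_J$ switches. By the same lemma, the map $G_\lambda(y):=\Psi_J(U^\lambda(y))$ is continuous from $K_J$ to $K_J$, and $G_\lambda\to G$ uniformly as $\lambda\to+\infty$.

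Fix $\lambda$ such that $\sup|G_\lambda-G|<\operatorname{dist}(\bar y,\partial K_J)$. By \eqref{eq:segment}, no segment $[y,G_\lambda(y)]$ with $y\in\partial K_J$ contains $\bar y$. The linear homotopy from the identity to $G_\lambda$ then shows that $G_\lambda$ has Brouwer degree one at $\bar y$, computed in the affine hull of $K_J$. Hence $G_\lambda(y)=\bar y$ for some $y\in K_J$, and $U^\lambda(y)$ is the required control.

Taking $J=\{1,\ldots,m\}$, we obtain in particular $\inter\CT\subset\Sigma_T$. The inclusion $\Sigma_T\subset\CT$ is obvious.

\subsubsection*{\textbf{Step 2: the solvable set and the upper bound}}
Call a relaxed control \emph{good} if none of its components with $L_j\geq3$ is a non-constant bang-bang function. Every staircase control is good. To complete the proof of items 1 and 2, it is thus enough to show the following: if $u$ is good, then $y=\Psi_J(u)$ is also attained by a staircase control with at most $M_J$ switches.

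We argue by induction on the cardinality of $J$. If $y\notin\partial K_J$, which covers the case $J=\emptyset$, Step 1 applies. Otherwise $y\in F_J(q)$ with $J_q\neq J$, and $u_j=\beta_j^q$ for $j\in J\setminus J_q$. For each such $j$, either $L_j=2$ or $u_j$ is constant. In both cases $u_j$ is a staircase function with $(L_j-1)S(f_j^q)$ switches. By induction, $\Psi_{J_q}(u)$ is attained by a staircase control with at most $M_{J_q}$ switches. Putting these components together, we attain $y$ with at most $c_J(q)+M_{J_q}\leq M_J$ switches.

\subsubsection*{\textbf{Step 3: the lower bound}}
Let $q$ attain the maximum in \eqref{eq:KT}. Write $I:=I(q)$, $d:=d_I$ and $c:=\sum_j(L_j-1)S(f_j^q)$, so that $\KT=c+d$.

Let $\mathcal N$ be the set of points $\Psi_I(u)$, where the $u_j$, $j\in I$, are $\mathcal R_j$-valued step functions with at most $d-1$ jumps in total. It is empty if $d=0$. Fixing the successive values and letting the jump times vary, we see that $\mathcal N$ is a finite union of Lipschitz images of compact polytopes of dimension at most $d-1$. Hence $\mathcal N$ is compact and has zero $d$-dimensional measure. Since $\dim K_I=d$, we can choose $z\in K_I\setminus\mathcal N$. Set
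\begin{align*}
	y^\ast:=\sum_{j\notin I}y_j^q+z.
\end{align*}

Suppose that $\Psi(u^n)\to y^\ast$ for a sequence of staircase controls $u^n$, each with fewer than $c+d$ switches. By \eqref{eq:deficit},
\begin{align}\label{eq:close}
	\int_0^T|u_j^n-\beta_j^q|\,|f_j^q|\,dt\to0\qquad\text{for all }j\notin I.
\end{align}
Fix $j\notin I$, and let $O$ be one of the $S(f_j^q)+1$ maximal intervals on which $\beta_j^q$ is constant. If $u_j^n$ does not take that constant value in $O$, then the integral in \eqref{eq:close} is at least
\begin{align*}
	\min_k(\rho_{j,k+1}-\rho_{j,k})\int_O|f_j^q|\,dt>0.
\end{align*}
For large $n$, the function $u_j^n$ therefore travels between the two extreme levels at least $S(f_j^q)$ times. Each passage takes at least $L_j-1$ switches.

Thus, for large $n$, the components outside $I$ have at least $c$ switches, and those in $I$ have at most $d-1$. This is absurd if $d=0$. If $d\geq1$, it gives $\Psi_I(u^n)\in\mathcal N$. But \eqref{eq:close} implies that $u_j^n\to\beta_j^q$ in measure, so $\Psi_j(u_j^n)\to y_j^q$ for $j\notin I$. Hence $\Psi_I(u^n)\to z\notin\mathcal N$, which contradicts the compactness of $\mathcal N$.

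We conclude that $y^\ast$ has an open neighbourhood $W$ in $\RR^N$ no point of which is attained with fewer than $\KT$ switches. As $K$ is the closure of its interior, $W\cap\inter K$ is non-empty. Together with item 2, this proves item 3.

\subsubsection*{\textbf{Step 4: one input}}
If $m=1$, then \eqref{eq:Kalman} gives $I(q)=\emptyset$ for $q\neq0$, while $d_{I(0)}=N$. This yields \eqref{eq:scalar}. By \eqref{eq:forced}, a boundary point of $K$ is attained by only one relaxed control, which is bang-bang. The description of $\Sigma_T$ now follows from item 1.
\end{proof}

\begin{remark}\label{rem:kernels}
The proof used only three properties of the functions $g_j:[0,T]\to\RR^N$. They are continuous, their values together span $\RR^N$, and the functions $\langle g_j,q\rangle$ which do not vanish identically have a uniformly bounded number of zeros. Theorem \ref{thm:main} therefore holds for any moment problem $\sum_j\int_0^Tg_ju_j\,dt=y$ with these properties, provided that $E_J$ is defined as the span of the values of the $g_j$, $j\in J$.
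\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
The proof has three steps.

\subsubsection*{\textbf{Step 1: every $q$ defines a staircase control}}
Fix $q\in\RR^N$, and put $r_j:=f_j^q/\phi$ and $\tilde q:=(A^\top-\mu)q$. Then $r_j'=-f_j^{\tilde q}/\phi$.

Suppose first that $f_j^{\tilde q}\equiv0$. Then $q$ is orthogonal to $(A-\mu)E_{\{j\}}$. This space equals $E_{\{j\}}$, because $E_{\{j\}}$ is invariant under the invertible matrix $A-\mu$. Hence $r_j\equiv0$, and $r_j$ never meets a threshold.

If $f_j^{\tilde q}\not\equiv0$, then $[0,T]$ splits into $S(f_j^{\tilde q})+1$ intervals on which $r_j$ is strictly monotone. Thus $r_j$ meets each threshold at most $S(f_j^{\tilde q})+1$ times.

In both cases $u_j^q:=\mathcal L_j'(r_j)$ is an $\mathcal R_j$-valued step function with at most $(L_j-1)(S(f_j^{\tilde q})+1)$ jumps. Since $r_j$ is continuous, these jumps are between consecutive levels. So $u^q$ is a staircase control obeying the bound \eqref{eq:dualBound}.

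\subsubsection*{\textbf{Step 2: existence of a minimizer}}
The functional $\mathcal J_\mu$ is convex because the $\mathcal L_j$ are. By Step 1 and dominated convergence, it is of class $C^1$, with
\begin{align}\label{eq:gradient}
	\nabla\mathcal J_\mu(q)=\Psi(u^q)+e^{TA}x_0.
\end{align}
The function $\mathcal L_j(r)-\max\{\rho_{j,1}r,\rho_{j,L_j}r\}$ is bounded on $\RR$. Hence $\mathcal J_\mu$ differs by a bounded function from the left-hand side of \eqref{eq:support}, which is continuous and positively homogeneous of degree one in $q$. It follows that $\mathcal J_\mu$ is coercive if and only if \eqref{eq:support} is strict for all $q\neq0$, that is, if and only if $x_0\in\inter\CT$. A minimizer $q^\ast$ then exists, and \eqref{eq:gradient} shows that $u^\ast=u^{q^\ast}$ steers $x_0$ to zero.

\subsubsection*{\textbf{Step 3: uniqueness of the control}}
If $q$ and $\hat q$ are minimizers, then
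\begin{align*}
	0=\langle\nabla\mathcal J_\mu(q)-\nabla\mathcal J_\mu(\hat q),q-\hat q\rangle=\sum_{j=1}^m\int_0^T(u_j^q-u_j^{\hat q})(f_j^q-f_j^{\hat q})\,dt.
\end{align*}
As $\mathcal L_j'$ is non-decreasing, each integrand is non-negative, and it is positive almost everywhere on $\{u_j^q\neq u_j^{\hat q}\}$. Hence $u^q=u^{\hat q}$.
\end{proof}

\section{Structural properties of staircase controls}\label{sec:structural}

\subsection{Minimal time and minimal amplitude}

The theorems of \cite{BZ} require either a large horizon or a rescaling of the levels. We can now identify both thresholds. They are the same as for relaxed controls.

\begin{proposition}\label{prop:time}
Assume \eqref{eq:Kalman} and $\rho_{j,1}<0<\rho_{j,L_j}$ for all $j$. Let $x_0\in\RR^N$.
\begin{itemize}
	\item[1.] Let $T_\ast:=\inf\{T>0:x_0\in\CT\}$. If $T>T_\ast$, then $x_0\in\inter\CT$, so that Theorems \ref{thm:main} and \ref{thm:dual} provide staircase controls. If $T<T_\ast$, there is none. Moreover, $T_\ast$ is finite for every $x_0$ if and only if no eigenvalue of $A$ has positive real part.
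	\item[2.] Fix $T>0$. The number $\Lambda_\ast:=\inf\{\Lambda>0:x_0\in\Lambda\CT\}$ is finite. For the levels $\Lambda\mathcal R_j$, both theorems provide staircase controls if $\Lambda>\Lambda_\ast$, and there is none if $0<\Lambda<\Lambda_\ast$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:support}, we have $0\in\inter\mathcal C_\tau$ for all $\tau>0$. For $0<\tau<T$, the variation of constants formula gives $\CT=\mathcal C_\tau+e^{-\tau A}\mathcal C_{T-\tau}$, and so $\mathcal C_\tau\subset\inter\CT$. This proves the assertions on $T>T_\ast$ and $T<T_\ast$. The last assertion of item 1 is a classical theorem: a controllable system, with controls restricted to a bounded neighbourhood of zero, can be steered to the origin from every state if and only if no eigenvalue of $A$ has positive real part (see \cite[Section 3.6]{Sontag}).

Multiplying the levels by $\Lambda$ replaces $\CT$ by $\Lambda\CT$. Item 2 follows, because $\CT$ is a convex neighbourhood of the origin.
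\end{proof}

\subsection{Explicit values for one input}

Let $\omega\geq0$ be the largest imaginary part of an eigenvalue of $A$. Classical estimates on zeros turn \eqref{eq:scalar} into explicit formulas.

\begin{proposition}\label{prop:explicit}
Let $m=1$ and assume \eqref{eq:Kalman}. Then
\begin{align}\label{eq:Zbounds}
	\max\Big\{N-1,\Big\lceil\frac{\omega T}{\pi}\Big\rceil\Big\}\leq Z_T\leq(N-1)\max\Big\{1,\Big\lceil\frac{\omega T}{\pi}\Big\rceil\Big\}.
\end{align}
Moreover, the following holds.
\begin{itemize}
	\item[1.] If $\omega T\leq\pi$, and in particular if $A$ has real spectrum, then $\KT=\max\{N,(L-1)(N-1)\}$.
	\item[2.] If $A=-A^\top$, then $Z_T\leq\omega T/\pi+N-1$. Hence $\KT=(L-1)\omega T/\pi+O(1)$ as $T\to+\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $t_1<\ldots<t_N$ in $(0,T)$ such that the vectors $g(t_i)$ are independent, and then $q$ such that $f^q(t_i)=(-1)^i$. This gives $Z_T\geq N-1$.

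If $\omega>0$, let $\zeta$ be an eigenvector of $A^\top$ with eigenvalue $a+i\omega$. By \eqref{eq:Kalman} we have $B^\top\zeta\neq0$. Taking for $q$ the real part of a suitable multiple of $\zeta$, we obtain $f^q(t)=e^{a(T-t)}\sin(\omega t+b)$ with any phase $b$. For a suitable $b$, this function has $\lceil\omega T/\pi\rceil$ sign changes in $(0,T)$.

For the upper bound, note that the sign changes of $f^q$ lie in a compact subinterval of $(0,T)$. If $\omega>0$, this subinterval is covered by $\lceil\omega T/\pi\rceil$ closed intervals of length less than $\pi/\omega$. Applying Lemma \ref{lem:zeros} to each of them, or to $[0,T]$ if $\omega=0$, completes the proof of \eqref{eq:Zbounds}. Item 1 follows.

For item 2 we use a theorem of P\'olya and Szeg\H{o} \cite[Part III, Problem 206.2]{PS}: if $\lambda_1<\ldots<\lambda_n$ are real, a non-zero sum $\sum_{k=1}^nc_ke^{\lambda_kz}$ has at most $n-1+(\lambda_n-\lambda_1)T/(2\pi)$ zeros in the strip $0\leq\operatorname{Im}z\leq T$. If $A=-A^\top$, then $f^q(t)$ is such a sum evaluated at $z=it$, with $n\leq N$ and $|\lambda_k|\leq\omega$.
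\end{proof}

\subsection{Reaching the optimal bound by duality}

Let $m=1$, $N\geq2$ and $L\geq3$, so that $Z_T\geq1$ and $\KT=(L-1)Z_T$. Suppose that $A$ has a real eigenvalue, as is always the case when $N$ is odd. Then the additive loss in \eqref{eq:dualBound} can be removed by choosing $\mu$ \emph{equal} to this eigenvalue.

Indeed, by \eqref{eq:Kalman} there is an eigenvector $q_0$ of $A^\top$ with $f^{q_0}=\phi$. Let $x_0\in\inter\CT$. The proof of coercivity did not use the hypothesis on $\mu$, so $\mathcal J_\mu$ has a minimizer $q^\ast$. There are two cases.
\begin{itemize}
	\item[1.] Suppose that $q^\ast\neq\theta_kq_0$ for all $k$. Each function $f^{q^\ast}-\theta_k\phi=f^{q^\ast-\theta_kq_0}$ then has finitely many zeros and at most $Z_T$ sign changes. Thus \eqref{eq:gradient} holds at $q^\ast$, and \eqref{eq:dualControl} is a staircase control steering $x_0$ to zero with at most $(L-1)Z_T$ switches.
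	\item[2.] Suppose that $q^\ast=\theta_kq_0$. The one-sided derivative of $\mathcal J_\mu$ at $q^\ast$ in any direction $q$ is
	\begin{align*}
		\int_0^T\max\{\rho_kf^q,\rho_{k+1}f^q\}\,dt+\langle x_0,p(0)\rangle\geq0.
	\end{align*}
	This is \eqref{eq:support} for the two levels $\rho_k$ and $\rho_{k+1}$. If equality holds for some $q\neq0$, then by \eqref{eq:forced} the control $\rho_k+(\rho_{k+1}-\rho_k)b^q$ steers $x_0$ to zero. Otherwise we apply Theorem \ref{thm:dual} to these two levels. Either way we obtain a control with at most $Z_T+1\leq(L-1)Z_T$ switches.
\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{The harmonic oscillator}

The simulations in \cite{BZ} concern the system $x_1'=x_2$, $x_2'=-x_1+u$. Here $N=2$ and $\omega=1$, so the two bounds in \eqref{eq:Zbounds} coincide and
\begin{align*}
	\KT=\max\big\{2,(L-1)\lceil T/\pi\rceil\big\}.
\end{align*}
With four levels and $T=4$, six switches suffice for every solvable datum, and five do not suffice on a non-empty open set. For $T=1/2$ the corresponding number is three.

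\subsection{Selective harmonic modulation}

Let $\mathcal E_a\neq\emptyset$ and $\mathcal E_b$ be finite sets of positive odd integers, and let $n$ be the largest element of their union. In \cite[Problem 2.1]{BEO}, one looks for a staircase function $u$ on $(0,\pi)$, with $L$ levels, for which the coefficients
\begin{align*}
	\frac2\pi\int_0^\pi u(t)\cos(kt)\,dt\quad(k\in\mathcal E_a),\qquad\frac2\pi\int_0^\pi u(t)\sin(kt)\,dt\quad(k\in\mathcal E_b)
\end{align*}
have prescribed values. This is a moment problem as in Remark \ref{rem:kernels}.

A non-zero combination $f$ of these sines and cosines has at most $2n$ zeros in a period and satisfies $f(t+\pi)=-f(t)$. Hence it has at most $n$ zeros in $[0,\pi)$. If $n\in\mathcal E_a$, then $\cos(nt)$ has $n$ sign changes in $(0,\pi)$. If $n\in\mathcal E_b$, the same is true of $\sin(nt)-\varepsilon\cos(kt)$, for $k\in\mathcal E_a$ and small $\varepsilon>0$. Thus $Z_\pi=n$.

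Consequently, every target in the interior of the relaxed reachable set is attained exactly by a staircase function. The least number of switching angles in $(0,\pi)$ which suffices for all attainable targets is
\begin{align*}
	\max\big\{|\mathcal E_a|+|\mathcal E_b|,\;(L-1)n\big\}.
\end{align*}

\subsection{A system with two inputs}

For $x_1'=u_1$, $x_2'=x_3$, $x_3'=u_2$, we have $f_1^q=q_1$ and $f_2^q=q_2(T-t)+q_3$. Formula \eqref{eq:KT} gives $\KT=\max\{3,L_2\}$. If $L_2\geq4$, the maximum is attained only at vectors with $I(q)=\{1\}$. It then exceeds both $N=3$ and $\max_q\sum_j(L_j-1)S(f_j^q)=L_2-1$. Thus the faces of intermediate dimension cannot be left out of \eqref{eq:KT}.

\section{Conclusions and open problems}\label{sec:conclusions}

Under the Kalman condition, staircase controls steer to zero every datum in the interior of the relaxed controllable set. In the worst case they need exactly $\KT$ switches. This is the largest possible sum of the dimension of an exposed face of the reachable set (the whole set included) and the number of switches forced near that face. Three questions remain open.
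\begin{itemize}
	\item[1.] \textbf{Individual data}. We have computed the maximum of $\kappa_T$, but not its value at each $x_0$. It would be useful to describe the sets $\{\kappa_T\leq M\}$ for $M<\KT$.
	\item[2.] \textbf{An optimal convex method}. We do not know whether the additive loss in \eqref{eq:dualBound} can always be removed by a convex method, as it can in the case treated at the end of Section \ref{sec:structural}.
	\item[3.] \textbf{Dwell times}. Our controls may stay on a level for a very short time. Imposing a positive minimal time between switches leads to a different solvable set, which we have not determined.
\end{itemize}

\appendix
\section{Technical results}

The first lemma is a classical disconjugacy estimate (compare \cite[Lemma 2.1]{QWY}).

\begin{lemma}\label{lem:zeros}
Let $\omega$ be the largest imaginary part of an eigenvalue of $A$. If $f_j^q\not\equiv0$, then $f_j^q$ has at most $N-1$ zeros in any compact interval of length less than $\pi/\omega$, where $\pi/0=+\infty$.
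\end{lemma}

\begin{proof}
Write $D=d/dt$. By the Cayley--Hamilton theorem, $f_j^q$ is annihilated by an operator of order $N$ which is a product of real factors $D-a$ and $(D-a)^2+b^2$, with $0<b\leq\omega$. If $t_0$ is the midpoint of the interval, then $\gamma(t):=b\tan(b(t-t_0))$ is smooth there, and
\begin{align*}
	(D-a)^2+b^2=(D-a-\gamma)(D-a+\gamma).
\end{align*}
The operator is thus a product of $N$ real first-order factors $D-\alpha(t)$. If $f\not\equiv0$ and $(D-\alpha)f\equiv0$, then $f$ has no zeros. In general, Rolle's theorem applied to $e^{-\int\alpha}f$ shows that $f$ has at most one zero more than $(D-\alpha)f$. The result follows by induction on the number of factors.
\end{proof}

For a single two-level signal, the space in the next lemma is the sphere used by Hobby and Rice \cite{HR}. We need the case of several signals which share a common bound on the number of jumps.

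\begin{lemma}\label{lem:extension}
Let $Y(M)$ be the set of $n$-tuples of $\{0,1\}$-valued step functions on $(0,T)$ with at most $M$ jumps in total, equipped with the $L^1$ distance. If $1\leq d\leq M$, every continuous map from the unit sphere of $\RR^d$ to $Y(M)$ extends to a continuous map from the closed unit ball to $Y(M)$.
\end{lemma}

\begin{proof}
Let $\Delta_k:=\{0\leq t_1\leq\ldots\leq t_k\leq T\}$, with $\Delta_0$ a point. Fix $\epsilon\in\{0,1\}^n$ and integers $k_1,\ldots,k_n\geq0$ with sum $k$. Consider the continuous map
\begin{align*}
	\Delta_{k_1}\times\ldots\times\Delta_{k_n}\to Y(k)
\end{align*}
whose $i$-th component starts from the value $\epsilon_i$ and flips at each of the $k_i$ given times. It maps the interior of this $k$-dimensional polytope bijectively onto the set of tuples with initial values $\epsilon$ and exactly $k_i$ jumps in the $i$-th component. It maps the boundary into $Y(k-1)$. Since the polytopes are compact and $Y(k)$ is Hausdorff, $Y(k)$ is obtained from $Y(k-1)$ by attaching finitely many $k$-cells. Thus $Y(M+1)$ is a finite CW complex whose $M$-skeleton is $Y(M)$.

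The inclusion $Y(M)\to Y(M+1)$ is homotopic to a constant. To see this, replace $v_1$ by $v_1\chi_{(\tau,T)}$ and let $\tau$ go from $0$ to $T$. This adds at most one jump. At the end $v_1=0$, so there are again at most $M$ jumps. Then do the same with $v_2,\ldots,v_n$ in turn.

A map from the sphere to $Y(M)$ therefore extends to a map from the ball to $Y(M+1)$. The cells of $Y(M+1)\setminus Y(M)$ have dimension $M+1$, so the pair $(Y(M+1),Y(M))$ is $M$-connected by cellular approximation \cite[Corollary 4.12]{Hatcher}. As $d\leq M$, this means that the extension can be deformed into $Y(M)$ while staying fixed on the sphere.
\end{proof}

The last lemma splits large jumps into unit jumps in a continuous way, without increasing the variation. It relies on the variation diminishing property of the Gaussian kernel (see \cite{Karlin}), whose short proof we include.

\begin{lemma}\label{lem:smoothing}
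Let $X$ be the set of step functions $\ell:(0,T)\to\{1,\ldots,L\}$, with the $L^1$ distance. There are maps $Q_\lambda:X\to X$, $\lambda>0$, with the following properties.
\begin{itemize}
	\item[1.] The function $Q_\lambda\ell$ has at most $\Var\ell$ jumps, all of size one.
	\item[2.] Each $Q_\lambda$ is continuous.
	\item[3.] For every $M$, we have $\|Q_\lambda\ell-\ell\|_{L^1}\to0$ as $\lambda\to+\infty$, uniformly on $\{\Var\ell\leq M\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\begin{align*}
	w(t):=\frac{\int_0^Te^{-\lambda(t-s)^2}\ell(s)\,ds}{\int_0^Te^{-\lambda(t-s)^2}\,ds},\qquad Q_\lambda\ell:=1+\sum_{k=1}^{L-1}\chi_{\{w>k+\frac12\}}.
\end{align*}

Let $h$ be a bounded piecewise continuous function which is non-zero outside a finite set and has $r$ sign changes. We claim that $H(\xi):=\int_0^Te^{\xi s}h(s)\,ds$ has at most $r$ real zeros. This is clear if $r=0$. Otherwise, let $s_0$ be a point where $h$ changes sign. Then
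\begin{align*}
	\big(e^{-\xi s_0}H(\xi)\big)'=e^{-\xi s_0}\int_0^Te^{\xi s}(s-s_0)h(s)\,ds,
\end{align*}
and $(s-s_0)h(s)$ has $r-1$ sign changes. The claim follows by induction and Rolle's theorem.

Take $h(s)=e^{-\lambda s^2}(\ell(s)-k-\frac12)$ and $\xi=2\lambda t$. We find that the equation $w(t)=k+\frac12$ has at most $S(\ell-k-\frac12)$ solutions. The sum of these numbers over $k$ is $\Var\ell$. Since $w$ is continuous, item 1 follows.

If $\ell_n\to\ell$ in $X$, the corresponding functions $w_n$ converge pointwise to $w$. Hence $Q_\lambda\ell_n\to Q_\lambda\ell$ outside the finite set where $w$ is a half-integer. Dominated convergence gives item 2.

Finally, let $0<\delta<T$, and let $t\in(0,T)$ be at distance at least $\delta$ from the jumps of $\ell$. The denominator of $w(t)$ is at least $\frac\delta2e^{-\lambda\delta^2/4}$, and so
\begin{align*}
	|w(t)-\ell(t)|\leq\frac{2(L-1)T}{\delta}\,e^{-3\lambda\delta^2/4}.
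\end{align*}
For $\lambda$ large in terms of $\delta$, $L$ and $T$ only, this is less than $\frac12$, and then $Q_\lambda\ell(t)=\ell(t)$. If $\Var\ell\leq M$, the remaining values of $t$ form a set of measure at most $2\delta M$. Thus $\|Q_\lambda\ell-\ell\|_{L^1}\leq2\delta M(L-1)$, which proves item 3.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEO}
\textsc{Biccari, U., Esteve-Yag\"ue, C., and Oroya-Villalta, D.~J.}
Multilevel selective harmonic modulation via optimal control.
arXiv:2103.10266.

\bibitem{BZ}
\textsc{Biccari, U., and Zuazua, E.}
Multilevel control by duality.
\emph{Systems Control Lett. 175} (2023), 105502. Our comments refer to the version arXiv:2109.02346 (2021).

\bibitem{BZ2}
\textsc{Biccari, U., and Zuazua, E.}
Multilevel selective harmonic modulation by duality.
arXiv:2112.10443.

\bibitem{CM}
\textsc{Cerf, R., and Mariconda, C.}
Oriented measures.
\emph{J. Math. Anal. Appl. 197} (1996), 925--944.

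\bibitem{CES}
\textsc{Chaves-Silva, F.~W., Ervedoza, S., and Souza, D.~A.}
Switching controls for analytic semigroups and applications to parabolic systems.
\emph{SIAM J. Control Optim. 59} (2021).

\bibitem{DOM1}
\textsc{Dalin, O., Ovseevich, A., and Margaliot, M.}
An application of the mean motion problem to time-optimal control.
\emph{IEEE Control Syst. Lett. 10} (2026), 307--312.

\bibitem{DOM2}
\textsc{Dalin, O., Ovseevich, A., and Margaliot, M.}
On the asymptotic switching density in time-optimal control of linear systems.
arXiv:2609.07431.

\bibitem{Halkin}
\textsc{Halkin, H.}
A generalization of LaSalle's ``bang-bang'' principle.
\emph{J. SIAM Control Ser. A 2} (1964), 199--202.

\bibitem{Hatcher}
\textsc{Hatcher, A.}
\emph{Algebraic Topology}.
Cambridge University Press, 2002.

\bibitem{HR}
\textsc{Hobby, C.~R., and Rice, J.~R.}
A moment problem in $L_1$ approximation.
\emph{Proc. Amer. Math. Soc. 16} (1965), 665--670.

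\bibitem{INO}
\textsc{Ikeda, T., Nagahara, M., and Ono, S.}
Discrete-valued control by sum-of-absolute-values optimization.
arXiv:1509.07968.

\bibitem{Karlin}
\textsc{Karlin, S.}
\emph{Total Positivity, Vol. I}.
Stanford University Press, 1968.

\bibitem{KN}
\textsc{Krein, M.~G., and Nudel'man, A.~A.}
\emph{The Markov Moment Problem and Extremal Problems}.
American Mathematical Society, 1977.

\bibitem{PS}
\textsc{P\'olya, G., and Szeg\H{o}, G.}
\emph{Problems and Theorems in Analysis I}.
Springer, 1972.

\bibitem{QWY}
\textsc{Qin, S., Wang, G., and Yu, H.}
On switching properties of time optimal controls for linear ODEs.
arXiv:1911.07475.

\bibitem{Sontag}
\textsc{Sontag, E.~D.}
\emph{Mathematical Control Theory: Deterministic Finite Dimensional Systems}, 2nd ed.
Springer, 1998.

\bibitem{Sussmann}
\textsc{Sussmann, H.~J.}
A bang-bang theorem with bounds on the number of switchings.
\emph{SIAM J. Control Optim. 17} (1979), 629--651.

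\end{thebibliography}

\end{document}
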